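# Inferring Extensions of Deterministic Programs from Few Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that identifies in the limit, from positive traces, an extension of every deterministic program. The language must have an interpreter, and its guards must be closed under Boolean connectives. Manevich and Shoham obtained identification for a restricted class, without bounding the traces needed to learn the guards. Our algorithm has characteristic sets of $O(\ell(d+1)\log^2(d+2))$ traces, where $\ell$ is the length of the program in bits after $d$ integer thresholds have been erased. The erased thresholds must be bounds in conjunctive guards whose outcome shows in the next command. Their magnitudes do not affect the bound. We prove that this visibility condition cannot be dropped, and that for $d=0$ the bound is optimal even on the earlier class. The bound counts traces, and the algorithm is not efficient in time or output size.

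**Keywords:** Program Extensions, Traces, Characteristic Sets

## 1. Introduction

We study how many example executions are needed to infer an imperative program. In the model of Manevich and Shoham (2018), an example is an input store together with the commands executed on it. Locations and guards are hidden, and only terminating runs are shown. The learner must find an *extension* of the target, that is, a program with all of the target's terminating runs.

Their main result, Theorem 15, identifies extensions in the limit for a class called *SigReg*. Up to trace equivalence, its programs are strongly deterministic, satisfy a regularity condition, and have an extension whose locations are distinguished by their next $k$ commands. The theorem does not bound the number of traces.

**Counting Traces.** Identification alone extends to all deterministic programs by the enumeration method of Gold (1967). That method refutes the preceding programs one at a time, so its bound on the number of traces is exponential in the length of the target. Combining the halving algorithm with a standard teaching argument gives a bound linear in that length (see Section 7). This length, however, includes every digit of every constant in a guard. A mistake bound cannot avoid such a dependence, since one unknown integer threshold already forces arbitrarily many mistakes.

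**Unknown Control Flow and Unknown Constants.** When the control flow is known, a threshold can be taught by one extreme store that satisfies it. When it is unknown, exponentially many candidate programs each regard different stores as extreme. We treat the candidates as voters and use a theorem on committee elections to find a few stores that suffice, at each step of each trace, for most candidates. Further examples must not be able to spoil the outcome, and we design the voting rule to guarantee this.

We prove the following results, for languages with an interpreter and Boolean-closed guards.

- One algorithm identifies an extension of every deterministic program. Suppose that the target, or some extension of it, is obtained by filling $d$ integer blanks in a *visible template* of length $\ell$. Then there are $O(\ell(d+1)\log^2(d+2))$ traces whose presence in the sample guarantees a correct output (Theorem 15 below). The bound is independent of the values in the blanks and of the lengths of the traces.
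- Every deterministic program has a visible template with $d=0$. The resulting bound $O(\ell)$ is optimal, even within *SigReg* (Theorem 17).
- Without visibility, no bound in terms of $\ell$ and $d$ exists, even for four locations and one blank (Theorem 18).

Our algorithm outputs a product of exponentially many automata, and we make no claim of practical efficiency.

**Outline.** Section 2 states the problem, and Section 3 introduces templates. Section 4 weighs the candidate control flows. Section 5 builds the guards and proves the main theorem. Section 6 gives the lower bounds, and Section 7 discusses earlier work.

## 2. Programs and Problem Statement

We use the model of Manevich and Shoham. A *semantics* interprets each guard as a predicate on stores and each command as a function from stores to stores.

**Definition 1 (Program)** *A program has finitely many locations, including an initial location $q_0$ and a final location $q_F$, and finitely many transitions $q\xrightarrow{g/c}q'$ with $q\ne q_F$. Such a transition is enabled on a store $s$ that satisfies $g$, and it replaces $s$ by $c(s)$. The program is deterministic if the guards leaving each location are mutually exclusive.*

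A *trace* of $P$ is a pair $(s_0,c_1\cdots c_n)$ such that $P$, started on $s_0$, executes $c_1,\dots,c_n$ and reaches $q_F$. We write $\mathsf{Traces}(P)$ for the set of these pairs. We exclude the case $q_0=q_F$, which is recognized from any single trace.

**Definition 2 (Effective Semantics)** *A semantics is effective if it has the following properties.*

1. *Stores, guards and commands form decidable sets of strings, and guards and commands can be evaluated by an algorithm.*
2. *Guards include* true *and are effectively closed under Boolean connectives.*
3. *There is a decidable, possibly empty, set of expressions. An algorithm evaluates every expression to an integer on every store, and a guard $e\le\theta$ can be constructed for every expression $e$ and every $\theta\in\mathbb Z$.*

The Java-like language Jminor of Manevich and Shoham has these properties when faulting expressions are given a default value. We fix an effective semantics until Section 6.

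### 2.1. The Learning Problem

A program $P'$ *extends* $P$ if $\mathsf{Traces}(P)\subseteq\mathsf{Traces}(P')$. A *sample* of $P$ is a finite subset of $\mathsf{Traces}(P)$. A *learner* maps samples to deterministic programs.

**Definition 3 (Identification and Characteristic Sets)** *A learner identifies an extension of $P$ in the limit if, on the initial segments of any enumeration of $\mathsf{Traces}(P)$, its outputs are eventually one fixed extension of $P$. A sample $C$ of $P$ is characteristic if the learner outputs an extension of $P$ on every sample of $P$ that contains $C$.*

The learner is not told which traces belong to $C$.

A deterministic program is *strongly deterministic* if a location and a command determine the next location. We do not require this property.

**Example 1** *The program*

`if (x>0) { x=0; return a } else { x=0; return b }`

*has no strongly deterministic extension. Take two inputs that differ only in the sign of* `x`. *After* `x=0`, *such an extension would be in the same location with the same store on both. The program therefore lies outside SigReg.*

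## 3. A Class of Templates

A template is a program in which some integer bounds have been left blank.

**Definition 4 (Template)** *A template $K$ has finitely many locations, including distinct initial and final locations. Each non-final location has a finite ordered list of rules. A rule $r$ consists of a fixed guard $g_r$, a finite set of blanks, a command and a target location. Each blank $j$ belongs to one rule and carries an expression $e_j$.*

*An assignment $\theta$ of integers to the blanks gives the instance $K[\theta]$. At each step, the instance fires the first rule $r$ of the current location for which*
$$g_r\ \wedge\bigwedge_{j\text{ a blank of }r}e_j\le\theta_j$$
*holds.*

An instance is a deterministic program, since priorities can be expressed by Boolean connectives. When expressions include subtraction, blanks also express lower bounds, intervals, equalities with a constant, and bounds on differences.

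**Definition 5 (Visible Template)** *A template is visible if, whenever a rule with blanks has the same command as a later rule of the same location, their fixed guards are mutually exclusive.*

Every deterministic program is a visible template without blanks. Any template whose rules at each location have distinct commands is also visible.

**Example 2** *Consider the loop*

`while (x>=□ && y<=□) { y=y*x; x=x-1 }; return y`

*Its head has two rules. The first has blanks for $-x$ and $y$ and executes* `y=y*x`. *The second has no blanks and executes* `return y`. *The template is visible.*

For a set $U$ of traces of a program, let $A(U)$ be the finite, sorted list of commands occurring in $U$. We fix a binary encoding of templates *over a list $A$*, in which commands are named by their positions in $A$. We require that decoding be computable, and that the *length* of a template be at least its number of rules and at least its number of blanks.

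With the usual encoding, a template with $m$ rules and no isolated locations has length $O(m\log(m+1))$ plus the text of its fixed guards and expressions. Neither the values of the blanks nor the constants inside commands contribute to the length.

A *template for $U$* is a visible template over $A(U)$ that has an instance whose traces include $U$. Every set of traces of a deterministic program has one: take the program and delete the transitions whose commands are outside $A(U)$.

### 3.1. Reading Traces

A *move* is a pair $(c,f)$ of a command and a bit that says whether the run ends after this command. A *decision* is a triple $x=(s_0,u,\mu)$ of a store, a command sequence and a move. Its current store is $\sigma(x)=u(s_0)$. Two decisions *conflict* if they have the same $s_0$ and $u$ but different moves.

A trace $(s_0,c_1\cdots c_n)$ contributes the decisions
$$\bigl(s_0,\ c_1\cdots c_{i-1},\ (c_i,[i=n])\bigr),\qquad 1\le i\le n .$$
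Let $\mathsf{Dec}(U)$ be the set of decisions contributed by the traces in $U$.

A template can follow a decision without knowing its own blanks. The move of a rule consists of its command and the bit saying whether its target is final. Given a location, a store and a move, the template *selects* the first rule of that location that has this move and whose fixed guard holds on the store.

To read $x=(s_0,u,\mu)$, start at the initial location and follow the rules selected for the commands of $u$, taken as non-final moves. Let $\mathsf{loc}_K(x)$ be the location reached, or $\bot$ if a selection fails. Let $\mathsf{rule}_K(x)$ be the rule selected there for $\sigma(x)$ and $\mu$, if one exists.

**Lemma 6** *If $K$ is visible and $x$ is a decision of a trace of $K[\theta]$, then $\mathsf{rule}_K(x)$ is the rule that the instance fires at that step.*

**Proof** By induction along the trace, the reading and the instance are at the same location. Let $r$ be the rule that fires. It has the required move, and $g_r$ holds. Suppose that an earlier rule $r'$ has the same move and that $g_{r'}$ holds. If $r'$ has no blanks, then it is enabled and $r$ does not fire. If it has blanks, visibility is violated. So $r$ is selected. ■

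### 3.2. Covering and Refuting

We compare expression values within a *range* $M\in\mathbb N$. Put
$$e^M(s)=\max\bigl(-M,\min(M,e(s))\bigr).$$

**Definition 7** *Fix a template $K$, a range $M$ and a finite set $T$ of decisions. A store $s$ is **inside** a rule $r$ with respect to $T$ if, for every blank $j$ of $r$, some $y\in T$ satisfies*
$$\mathsf{rule}_K(y)=r\quad\text{and}\quad e_j^M(s)\le e_j^M(\sigma(y)).$$

*The set $T$ **covers** a decision $x$ for $K$ if $\mathsf{rule}_K(x)$ is undefined or $\sigma(x)$ is inside $\mathsf{rule}_K(x)$.*

*The set $T$ **refutes** $K$ if, for some $x\in T$, one of the following holds:*

- *$\mathsf{rule}_K(x)$ is undefined;*
- *some rule $r$ precedes $\mathsf{rule}_K(x)$ at its location, $g_r$ holds on $\sigma(x)$, and $\sigma(x)$ is inside $r$.*

Every store is inside a rule without blanks. The next lemma holds for all templates, visible or not.

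**Lemma 8** *Let $x$ and $x'$ conflict. If $T$ covers $x$ and $T'$ covers $x'$ for $K$, then $T\cup\{x'\}$ or $T'\cup\{x\}$ refutes $K$.*

**Proof** This is immediate if either decision has no rule. Otherwise their rules $r$ and $r'$ belong to the same location, and they are distinct because the moves differ. By symmetry, assume that $r$ precedes $r'$. The common store $\sigma(x)=\sigma(x')$ satisfies $g_r$. It is inside $r$ with respect to $T$, and hence with respect to $T\cup\{x'\}$. Thus $T\cup\{x'\}$ refutes $K$. ■

A correct template can be refuted when the range is too small. Each such refutation reveals the scale of one of its constants.

**Lemma 9** *Let $K$ be visible, and suppose that $T\subseteq\mathsf{Dec}(\mathsf{Traces}(K[\theta]))$ refutes $K$ at range $M$. Then some blank $j$ satisfies*
$$M\le|\theta_j|\le\max_{z\in T}|e_j(\sigma(z))|.$$

**Proof** By Lemma 6, every decision in $T$ is assigned the rule that actually fires. So there are $x\in T$ and a rule $r$ preceding the one fired at $x$, such that $g_r$ holds on $\sigma(x)$ and $\sigma(x)$ is inside $r$. Since $r$ is not enabled there, one of its blanks $j$ has $e_j(\sigma(x))>\theta_j$.

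As $\sigma(x)$ is inside $r$, there is $y\in T$ at which $r$ fires, with $e_j^M(\sigma(x))\le e_j^M(\sigma(y))$. Hence
$$e_j(\sigma(y))\le\theta_j<e_j(\sigma(x)),$$
which gives the upper bound. If $|\theta_j|<M$, then also $e_j^M(\sigma(y))\le\theta_j<e_j^M(\sigma(x))$, contrary to the choice of $y$. ■

## 4. Control-flow Inference

The procedure Weigh in Fig. 1 finds a weighted pool $J$ of templates and a range $M$ such that no small set of decisions refutes much of the pool. It does not need to single out the target's control flow, and it does not test visibility.

Call a set of decisions *heavy* if the templates it refutes, at the current range, carry more than $1/5$ of the current total weight. Fix a computable enumeration of all finite sets of decisions. The word "first" refers to this enumeration.

The *stages* are the pairs $(a,b)\in\mathbb N^2$. They are ordered by
$$\kappa(a,b)=2^{a+b}(b+1)^2,$$
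with ties broken lexicographically.

```
Weigh(A, D):
1  for each stage (a,b), in order:
2    J ← templates over A of length ≤ 2^a with ≤ 2^b blanks
3    if J is empty, go to the next stage
4    h ← 80·2^b;  M ← 0;  w(K) ← 1 for all K in J
5    repeat 20·2^a times:
6      if no T ⊆ D with |T| ≤ h+1 is heavy, return (J,w,M,h)
7      T ← the first heavy T ⊆ D with |T| ≤ h+1
8      halve w(K) for every K that T refutes at range M
9      M ← 1 + the maximum of M and all |e(σ(x))|,
             for x in T and e the expression of a blank in J
```

*Figure 1: Weighing templates over the commands $A$ against the decisions $D$.*

We call the sets chosen in line 7 *witnesses*. For finite $D$, every step is computable. For infinite $D$, the run is still well defined, and we use it in the analysis.

**Lemma 10** *Suppose that $U$ has a template of length $\ell$ with $d$ blanks. Then $\mathsf{Weigh}(A(U),\mathsf{Dec}(U))$ returns. Both the total size of its witnesses and the returned value $h$ are*
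$$O\bigl(\ell(d+1)\log^2(d+2)\bigr).$$

**Proof** Let $K^*$ be the template and $K^*[\theta]$ an instance whose traces include $U$. Put $a^*=\lceil\log_2\ell\rceil$, $b^*=\lceil\log_2(d+1)\rceil$ and $L=2^{a^*}$. If the run reaches stage $(a^*,b^*)$, then $K^*$ is in the pool.

Suppose that a witness of this stage refutes $K^*$. By Lemma 9, some blank has $|\theta_j|\ge M$ before line 9 and $|\theta_j|<M$ after it. The range only grows during a stage, so this happens at most once for each blank. Therefore
$$w(K^*)\ge2^{-d}\ge2^{-L}$$
throughout the stage.

The initial total weight is less than $2^{L+1}$. Each witness multiplies it by less than $9/10$. Since $(9/10)^{20}<1/8$, after $20L$ witnesses it would be less than $2^{L+1}8^{-L}\le2^{-L}$. This is impossible, so the run returns at or before stage $(a^*,b^*)$.

Let $\kappa^*=\kappa(a^*,b^*)$. The witnesses of a stage $(a,b)$ have total size at most
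$$20\cdot2^a\cdot81\cdot2^b=\frac{1620\,\kappa(a,b)}{(b+1)^2}.$$
For fixed $b$, the values $\kappa(a,b)\le\kappa^*$ form a geometric progression with sum at most $2\kappa^*$. The total size of all witnesses is thus at most
$$3240\,\kappa^*\sum_{b\ge0}(b+1)^{-2}<5400\,\kappa^*.$$
Finally, $h\le80\kappa^*$ and $\kappa^*\le4\ell(d+1)(\log_2(d+1)+2)^2$. ■

**Lemma 11** *If $\mathsf{Weigh}(A,D)$ returns and $D'\subseteq D$ contains all its witnesses, then $\mathsf{Weigh}(A,D')$ has the same run.*

**Proof** Suppose that the runs agree up to some execution of line 6. Whether a set is heavy depends only on that set and on $(J,w,M)$. If $D$ has no heavy subset of the permitted size, neither has $D'$. Otherwise the first such subset of $D$ is a witness. It lies in $D'$, so it is also the first there, and both runs make the same update. ■

## 5. Guard Inference

We now turn a result $(J,w,M,h)$ of Weigh into a program. Throughout this section, covering and refuting refer to the range $M$, and we normalize the weights to sum to one.

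The *view* of a store consists of the truth values of all fixed guards in $J$ and the values $e^M$ of all expressions of blanks in $J$. There are finitely many views. Each is defined by a guard, and distinct views have mutually exclusive guards.

The *profile* of a decision $x$ consists of the vector $(\mathsf{loc}_K(x))_{K\in J}$, the view of $\sigma(x)$ and the move of $x$. There are finitely many profiles with commands in $A$. The profile determines $\mathsf{rule}_K(x)$ for every $K\in J$. Covering and refuting therefore depend only on profiles, and can be computed from them.

**Electing Examples.** We use the following consequence of the theorem of Jiang, Munagala and Wang (2020) on approximately stable committees. It is stated in this form by Charikar et al. (2025, Section 1.1).

**Theorem 12 (Jiang, Munagala and Wang)** *Suppose that finitely many voters each rank a finite, non-empty set of candidates. For every integer $h\ge1$ there is a set $T$ of at most $h$ candidates such that, for every candidate $x$, at most a $16/h$ fraction of the voters rank $x$ above all members of $T$.*

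Replicating voters extends the theorem to rational weights.

**Lemma 13** *Every set $D$ of decisions with commands in $A$ has a subset $T_0$ of size at most $h$ such that each $x\in D$ is covered by $T_0$ for templates of total weight at least $4/5$.*

**Proof** We may assume that $D$ is non-empty. Take one decision from each profile occurring in $D$. These are the candidates.

Let $B=h/80$, so that every template in $J$ has at most $B$ blanks. Give each template $K$ exactly $B$ voters, each of weight $w(K)/B$. Assign one voter to each blank, and let the others rank arbitrarily.

The voter for a blank $j$ of rule $r$ gives a candidate $x$ the score $e_j^M(\sigma(x))$ if $\mathsf{rule}_K(x)=r$, and $-\infty$ otherwise. It ranks by decreasing score, with ties broken arbitrarily. Let $T_0$ be the set given by Theorem 12.

If $T_0$ does not cover a candidate $x$ for $K$, then some blank of $\mathsf{rule}_K(x)$ gives $x$ a strictly higher score than every member of $T_0$. The total weight of such templates is therefore at most $B\cdot16/h=1/5$. Every decision in $D$ has the profile of a candidate, so the bound holds throughout $D$. ■

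**Endorsing Decisions.** The learner cannot tell which decisions of its sample form $T_0$. It therefore quantifies over all small subsets. A sample $E$ *endorses* a decision $x$ if both of the following hold.

- **(E1)** Some $T\subseteq\mathsf{Dec}(E)$ with $|T|\le h$ covers $x$ for weight at least $4/5$.
- **(E2)** For every $T\subseteq\mathsf{Dec}(E)$ with $|T|\le h$, the set $T\cup\{x\}$ is not heavy.

**Lemma 14** *No sample endorses two conflicting decisions.*

**Proof** Suppose that $x$ and $x'$ conflict and are both endorsed. Let $T$ and $T'$ be their sets from (E1). Each of the following four conditions holds for templates of total weight at most $1/5$:

- $T$ does not cover $x$;
- $T'$ does not cover $x'$;
- $T\cup\{x'\}$ refutes the template;
- $T'\cup\{x\}$ refutes the template.

The last two bounds come from (E2). Some template satisfies none of the four conditions, contradicting Lemma 8. ■

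**Constructing the Program.** On a sample $E$, the learner Infer runs $\mathsf{Weigh}(A(E),\mathsf{Dec}(E))$ and collects the profiles of $\mathsf{Dec}(E)$. From these it computes which profiles are endorsed.

The output program has a final location and one location for each vector $v=(v_K)_{K\in J}$, where $v_K$ is a non-final location of $K$ or $\bot$. It starts at the vector of initial locations.

For each vector $v$ and view $\beta$, the learner checks whether exactly one move $\mu=(c,f)$ makes the profile $(v,\beta,\mu)$ endorsed. If so, it adds a transition from $v$ with the guard of $\beta$ and the command $c$. When $f=1$, the transition enters the final location. When $f=0$, each coordinate follows the rule selected for $\beta$ and $\mu$, or becomes $\bot$ if there is none. The program is deterministic because the views are mutually exclusive.

**Theorem 15** *Fix an effective semantics. For every deterministic program $P$:*

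1. *Infer terminates on every sample $E$ of $P$, and $E\subseteq\mathsf{Traces}(\mathsf{Infer}(E))$.*
2. *Suppose that $P$ is extended by an instance of a visible template over $A(\mathsf{Traces}(P))$ of length $\ell$ with $d$ blanks. Then $P$ has a characteristic set for Infer of size*
$$O\bigl(\ell(d+1)\log^2(d+2)\bigr).$$
*The implied constant is absolute, and Infer is given neither $\ell$ nor $d$.*
3. *Infer identifies an extension of $P$ in the limit.*

**Proof** Let $U\subseteq\mathsf{Traces}(P)$ be any set with a template of length $\ell$ with $d$ blanks. We construct $C\subseteq U$ of the stated size such that
$$U\subseteq\mathsf{Traces}(\mathsf{Infer}(E))\quad\text{for every finite }E\text{ with }C\subseteq E\subseteq U. \tag{1}$$

Put $D=\mathsf{Dec}(U)$. Let $(J,w,M,h)$ be the result of $\mathsf{Weigh}(A(U),D)$, and let $T_0$ be given by Lemma 13. Form $C$ by choosing one trace of $U$ for each command in $A(U)$, each decision in a witness, and each decision in $T_0$. Every command in $A(U)$ occurs in a rule of the template, so $|A(U)|\le\ell$. Lemma 10 now gives the size bound.

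Let $E$ be as in (1). Then $A(E)=A(U)$, and by Lemma 11 the learner obtains the same $(J,w,M,h)$.

Every $x\in D$ is endorsed by $E$. Condition (E1) holds with $T_0$. Condition (E2) holds because each set $T\cup\{x\}$ in question is a subset of $D$ of size at most $h+1$, and the run on $D$ returned in line 6. By Lemma 14, no decision conflicting with $x$ is endorsed.

Now run the output program on the input of a trace in $U$. By induction, just before a decision $x$ of this trace, the program has store $\sigma(x)$ and location $(\mathsf{loc}_K(x))_{K\in J}$. The move of $x$ is the only endorsed move there, so the program makes it. It thus follows the whole trace and reaches its final location at the last step. This proves (1).

Every subset of $\mathsf{Traces}(P)$ has a template. Taking $U=E$ gives part 1, and taking $U=\mathsf{Traces}(P)$ gives part 2.

For part 3, consider an enumeration of $\mathsf{Traces}(P)$. Once the set $C$ from part 2 has appeared, every output extends $P$, and the command list and $(J,w,M,h)$ no longer change. The output then depends only on the set of profiles seen so far. This set grows inside a fixed finite set, so the output is eventually constant. ■

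## 6. Lower Bounds

Both lower bounds apply to all learners, computable or not. They use the edge-counting argument for non-clashing teaching (Kirkpatrick, Simon and Zilles, 2019).

**Lemma 16** *Let $P_t$, for $t\in\{0,1\}^m$, be deterministic programs, and let each input store be assigned at most one of the $m$ coordinates. Suppose that whenever $t$ and $t'$ differ exactly in coordinate $i$:*

- *$P_t$ and $P_{t'}$ have the same traces on the inputs not assigned $i$;*
- *on some input, they both terminate and their traces differ.*

*Then, for every learner, some $P_t$ has no characteristic set of size less than $m/2$.*

**Proof** Suppose that each $P_t$ has a characteristic set $C_t$, and let $t,t'$ differ exactly in coordinate $i$. If $C_t\cup C_{t'}$ had no trace with an input assigned $i$, it would be a sample of both programs. The learner's output on it would extend both, which no deterministic program does.

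So each of the $m2^{m-1}$ edges of the cube is charged to a trace at one of its endpoints. A trace in $C_t$ is charged for at most one edge at $t$. Hence $\sum_t|C_t|\ge m2^{m-1}$. ■

**Dependence on the Length.** We recall the subclass $\mathit{SigReg}_1$ of *SigReg*. The *signature* of a location is the set of commands that follow a visit to it in some trace. The final location has signature $\{\mathit{Halt}\}$.

A program is *1-regular* if, for each transition from $q$ to $q'$ with command $c$, some command sequence $u$ leading to $q$ has the following property. Every element of the signature of $q$ can follow $u$ in a trace, and every element of the signature of $q'$ can follow $uc$.

A program is in $\mathit{SigReg}_1$ if it is strongly deterministic, is 1-regular, and has an extension whose locations have pairwise incomparable signatures, these being exactly the maximal signatures of the original program.

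**Theorem 17** *There is an effective semantics with the following property. For every learner and every $n=2^p\ge2$, some program in $\mathit{SigReg}_1$ with $4n$ locations, and of length $O(n\log n)$ in the usual encoding, has no characteristic set of size less than $\frac12n\log_2n$.*

**Proof** Stores are finite words over a countable alphabet. Atomic guards test the first letter. For each letter $\alpha$, the command $\mathsf{read}_\alpha$ deletes the first letter, if there is one. The commands $\mathsf{ret}_0$ and $\mathsf{ret}_1$ replace the store by a bit. A transition *on $\alpha$* tests for the letter $\alpha$ and executes $\mathsf{read}_\alpha$.

Let $t$ be a table with rows $t_1,\dots,t_n\in\{0,1\}^p$. The program $P_t$ has locations $q_0,q_F,R_0,R_1$. For each binary word $v$ with $1\le|v|\le p$, it also has a *plain* location $v$ and a *marked* location $\hat v$. Its transitions are as follows.

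- From $q_0$, it goes on the letter $a_i$ to the plain location $t_i$. It also goes to each plain or marked location on an entry letter reserved for that location.
- From $v$ and $\hat v$ with $|v|\ge2$, it goes on $\triangleright$ to the plain location obtained by deleting the first bit of $v$.
- From $v$ and $\hat v$, it goes on $?$ to $R_\beta$, where $\beta$ is the first bit of $v$.
- From $\hat v$, it goes to $q_F$ on an exit letter reserved for $v$.
- From $R_\beta$, it executes $\mathsf{ret}_\beta$ and enters $q_F$.

There are $4n$ locations and $O(n)$ transitions, each described by $O(\log n)$ bits. The program is strongly deterministic. Every path from $q_0$ to $q_F$ is executed on some input, and every transition lies on such a path. Hence the signatures of the non-final locations are their sets of outgoing commands, and the program is 1-regular.

The signature of $v$ is strictly contained in that of $\hat v$. The signatures of the locations that are not plain are pairwise incomparable. Merging each $v$ with $\hat v$ gives an extension with exactly these signatures, so $P_t\in\mathit{SigReg}_1$.

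Assign the coordinate $(i,j)$ to the inputs that begin with $a_i\triangleright^{j-1}?$. On these inputs the program returns bit $j$ of $t_i$. Its traces on all other inputs are independent of $t$. Lemma 16 applies with $m=np$. ■

This family also shows that an intermediate claim of Manevich and Shoham, their Theorem 12, needs a further hypothesis. It asserts that their merging procedure finds the control structure of an extension once the sample exhibits the signatures at both ends of every transition.

For $p\ge3$, such a sample can be formed from the inputs $a_i?$ and $a_i\triangleright?$, together with inputs that begin with entry letters. The same sample then serves two tables that differ only in the third column. A strongly deterministic control structure with the above signatures fixes the bit returned after $a_i\triangleright\triangleright?$, so it cannot suit both. Our proofs do not use that claim.

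**Dependence on Visibility.** When a threshold affects only the next location, its digits may have to be taught separately.

**Theorem 18** *There are an effective semantics and a template $K$, not visible, with four locations and one blank, such that the following holds. For every learner and every $m\ge1$, some instance $K[\theta]$ with $2^m\le\theta<2^{m+1}$ has no characteristic set of size less than $m/2$.*

**Proof** Stores are triples $(p,j,u)\in\mathbb N^3$, and decrementing zero leaves it unchanged. The initial rule executes $u:=2^p$ and enters $S_0$. For $\beta\in\{0,1\}$, the location $S_\beta$ has three rules, in this order:

1. if $u=0$, execute $\mathsf{ret}_\beta$, which sets $u$ to $\beta$, and finish;
2. if $u\cdot2^j\le\theta$, decrement $u$ and enter $S_{1-\beta}$;
3. otherwise, decrement $u$ and stay in $S_\beta$.

Every run performs $2^p$ decrements and returns the parity of $\min(2^p,\lfloor\theta/2^j\rfloor)$.

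Let $2^m\le\theta<2^{m+1}$. If $p+j\le m$, the minimum is $2^p$ and does not depend on $\theta$. Otherwise it is $\lfloor\theta/2^j\rfloor$, and the run returns bit $j$ of $\theta$. Index the instances by the $m$ low bits of $\theta$, and assign the coordinate $j$ to the inputs with $j<m$. Lemma 16 applies. ■

## 7. Related Work

We compare our results with work in four areas.

**Learning Programs from Traces.** The program model and the extension criterion are due to Manevich and Shoham (2018). For effective semantics, our main theorem removes all three restrictions that define their class and bounds the traces needed for control flow and guards together. Their algorithm returns much smaller programs and has been implemented.

Papazov and Flammarion (2025) study identification from observed computations on restricted sets of inputs. They show that characteristic sets of polynomial total length need not exist. We bound the number of traces, as Manevich and Shoham do for control flow. Hanneke, Mehalel and Moran (2026) and Li (2026) obtain sample bounds independent of trace length for approximate learning from random traces. Our guarantee is exact on every valid input.

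**Automata Learning.** Fisman, Frenkel and Zilles (2023) and Habermehl and Loulergue (2026) give polynomial characteristic samples, with efficient learners, for symbolic automata with interval guards. Their samples may contain any word, so access words, boundary letters and distinguishing suffixes can be combined freely. Here the input determines all later stores, and only terminating runs are available. The order $n\log n$ in Theorem 17 parallels the VC dimension of finite automata (Ishigami and Tani, 1997).

**Teaching and Mistake Bounds.** Halving goes back to Barzdin and Freivalds (1972) and Littlestone (1988). Goldman and Mathias (1996) turn a query learner into a teacher by replaying its counterexamples; see also de la Higuera (1997). Lemma 11 uses their idea. The case $d=0$ of our upper bound follows from these techniques, and the new content is the independence from the constants when $d>0$.

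Our weight update is that of Littlestone and Warmuth (1994). Fitting the tightest bounds is the closure algorithm (Helmbold, Sloan and Warmuth, 1990), and templates resemble the sketches of Solar-Lezama (2008). Correctness on every larger sample is closely related to stable compression (Bousquet et al., 2020). Benevides et al. (2026) show that it can require quadratically more examples than the VC dimension. Whether the factor $d$ in our bound is necessary remains open.

**Social Choice.** Elkind, Lang and Saffidine (2015) introduced Condorcet winning sets, which are committees such that no outsider is preferred to all their members by a majority. Theorem 12 is a quantitative result of this kind, and Charikar et al. (2025) improve its constant. What matters here is that the committee size depends on neither the number of voters nor the number of candidates. The latter independence keeps the range $M$ out of our bound.
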